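# A Short Proof of the Asymptotic Expansions for the Kernel Estimator of Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chen (2008) obtained the limit law, the bias and the second order variance of the kernel estimator of expected shortfall, and concluded that smoothing brings no second order gain in variance. We give a short proof of all three results. The losses are stationary and geometrically α-mixing, with a moment of order above two and a density that is positive and Lipschitz near the value at risk. The kernel and bandwidth conditions are weaker than Chen's, and the normal limit requires a positive long-run variance. One deterministic inequality removes the estimated value at risk from the problem, so no expansion of that estimator is needed. The only results used without proof are the classical covariance inequality and central limit theorem for mixing sequences.

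**KEYWORDS** expected shortfall, kernel estimator, signed kernel, value at risk, weak dependence

## 1. INTRODUCTION

Let $\{Y_t\}$ be a strictly stationary series of financial losses with density $f$ and survival function $S(z)=P(Y_t>z)$. For a fixed $p\in(0,1)$, the value at risk (VaR) $\nu_p$ solves $S(\nu_p)=p$, and the expected shortfall (ES) is $\mu_p=E(Y_t\mid Y_t>\nu_p)$. The ES can be estimated without a model by averaging the losses beyond a sample quantile, or by the kernel version of this average due to Scaillet (2004).

The main theorem of Chen (2008) describes the kernel estimator with sample size $n$ and bandwidth $h$. It has the same normal limit as the simple average, its bias is of order $h^2$, and its variance has no term of order $h/n$. Chen's proof expands the estimator in the estimated VaR, whose properties come from Chen and Tang (2005). It then bounds mixed third order moments and evaluates two variances and a covariance, whose $h/n$ terms cancel.

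For the unsmoothed estimator, other arguments are now available. Zwingmann and Holzmann (2016) treat independent data under weak conditions. The simplest argument we know is that of Wei and Zitikis (2023) and Gribkova, Wang and Zitikis (2025), who bound the linearization error by the product of a quantile error and a distribution function error. Their bound applies to the ES of any estimated distribution, including the smoothed distributions considered by Dentcheva and Lin (2021). Scaillet's estimator, however, is not the ES of the smoothed distribution. Its variance expansion also requires mean square control of the remainder. We know of no proof of that expansion other than Chen's.

We carry the product bound over to Scaillet's estimator. The estimator is a value of a smoothed form of the criterion of Rockafellar and Uryasev (2000). Up to an additive constant, this is the criterion of Horowitz (1998), whose derivative appears in Kaplan and Sun (2017) and Fernandes, Guerre and Horta (2021). It need not be convex, and the kernel VaR estimator need not minimize it. But its derivative is $p$ minus a second kernel estimator of $S$, with the signed kernel $2K(u)+uK'(u)$. The criterion is therefore almost flat between the true and the estimated VaR, and one can be replaced by the other. What remains is a sample mean.

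Section 2 defines the estimators and Section 3 states the results. All proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered sample and $\hat\nu_p=Y_{(\lfloor n(1-p)\rfloor+1)}$. The unsmoothed estimator is
$$
\hat\mu_p=\frac{\sum_{t=1}^nY_t\,I(Y_t\ge\hat\nu_p)}{\sum_{t=1}^nI(Y_t\ge\hat\nu_p)} .
$$

For a symmetric probability density $K$, put $G(u)=\int_u^\infty K(v)\,dv$ and $G_h(x)=G(x/h)$. The function
$$
S_h(z)=n^{-1}\sum_{t=1}^nG_h(z-Y_t)
$$
is continuous and nonincreasing, with limits $1$ and $0$. Let $\hat\nu_{p,h}$ be any measurable solution of $S_h(z)=p$. The kernel estimator is
$$
\hat\mu_{p,h}=(np)^{-1}\sum_{t=1}^nY_t\,G_h(\hat\nu_{p,h}-Y_t).
$$

The criterion mentioned in the Introduction is
$$
Q(z)=pz+n^{-1}\sum_{t=1}^n(Y_t-z)\,G_h(z-Y_t).
$$
Since $S_h(\hat\nu_{p,h})=p$, we have exactly
$$
p\,\hat\mu_{p,h}=Q(\hat\nu_{p,h}). \tag{1}
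$$

## 3. MAIN RESULTS

Write $\alpha(k)$ for the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $i$, all $A\in\sigma(Y_t:t\le i)$ and all $A'\in\sigma(Y_t:t\ge i+k)$. Let $\|X\|_q$ be the $L^q$ norm, let $x_+=\max(x,0)$, and let $C$ denote constants that do not depend on $n$, $h$ or the sample. We use the following conditions.

(i) $\alpha(k)\le C\rho^k$ for some $\rho\in(0,1)$.

(ii) $f$ is Lipschitz in a neighborhood of $\nu_p$, $f(\nu_p)>0$, and $E|Y_1|^r<\infty$ for some $r>2$.

(iii) $K$ is a symmetric, absolutely continuous probability density with $\int u^2\{K(u)+|uK'(u)|\}\,du<\infty$. We write $\sigma_K^2=\int u^2K(u)\,du$.

(iv) $nh^4\to0$, and $nh^{2+\beta}\to\infty$ for some $\beta>0$.

These conditions cover the setting of Chen (2008).¹ There, $f$ has two continuous derivatives near $\nu_p$, and the proof divides by $f(\nu_p)$. The kernel lives on $[-1,1]$ and has a bounded Lipschitz derivative. The bandwidth satisfies $nh^4\log^2n\to0$ and $nh^{3-\beta}\to\infty$ for every $\beta>0$. Condition (iii) also admits the Gaussian kernel.

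Chen further assumes that the distribution functions of $(Y_1,Y_{k+1})$ have bounded second derivatives near $(\nu_p,\nu_p)$. This gives small squares of side $s$ probability $O(s^2)$, and so excludes ties near $\nu_p$. We use only that consequence, and only in Theorem 1.

Put $Z_t=(Y_t-\nu_p)_+$, so that $p\mu_p=p\nu_p+EZ_1$. Define $\gamma(k)=\operatorname{Cov}(Z_1,Z_{k+1})$ and
$$
L_n=n^{-1}\sum_{t=1}^n(Z_t-EZ_t),\qquad 
\sigma_0^2(p;n)=p^{-1}\Big\{\gamma(0)+2\sum_{k=1}^{n-1}\gamma(k)\Big\}.
$$
Under (i) and (ii), $\gamma(k)$ decays geometrically by (A.1) below. Hence $\sigma_0^2(p;n)$ has a finite limit $\sigma_0^2(p)$, and
$$
\operatorname{Var}(L_n/p)=\frac{\sigma_0^2(p;n)}{np}-\frac{2}{n^2p^2}\sum_{k=1}^{n-1}k\gamma(k)=\frac{\sigma_0^2(p;n)}{np}+O(n^{-2}). \tag{2}
$$

The unsmoothed estimator serves as the benchmark.

**Theorem 1.** *Assume (i) and (ii), and that almost surely no two observations take the same value in some fixed neighborhood of $\nu_p$. Then, for every $\kappa>0$,*
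$$
\hat\mu_p-\mu_p=L_n/p+o_p(n^{-1+\kappa}).
$$
*If $\sigma_0^2(p)>0$, then $\sqrt{np}\,\sigma_0^{-1}(p;n)(\hat\mu_p-\mu_p)\xrightarrow{d}N(0,1)$.*

The main theorem concerns the kernel estimator. Its proof does not use Theorem 1.

**Theorem 2.** *Assume (i)–(iv). As $n\to\infty$,*
$$
\operatorname{Bias}(\hat\mu_{p,h})=-\tfrac12p^{-1}\sigma_K^2h^2f(\nu_p)+o(h^2), \tag{3}
$$
$$
\operatorname{Var}(\hat\mu_{p,h})=(np)^{-1}\sigma_0^2(p;n)+o(h/n). \tag{4}
$$
*If $\sigma_0^2(p)>0$, then also*
$$
\sqrt{np}\,\sigma_0^{-1}(p;n)(\hat\mu_{p,h}-\mu_p)\xrightarrow{d}N(0,1). \tag{5}
$$

We obtain all three statements from one expansion,
$$
\hat\mu_{p,h}-\mu_p=L_n/p+b_h+e_n,\qquad \|e_n\|_2=o(hn^{-1/2}), \tag{6}
$$
where $b_h=-\tfrac12p^{-1}\sigma_K^2h^2f(\nu_p)+o(h^2)$ is nonrandom.

The proof also shows why ES and VaR respond differently to smoothing. Quantile estimation rests on an indicator, which smoothing changes by an amount of order one near the threshold. Shortfall estimation rests on the continuous function $(y-\nu_p)_+$, which smoothing changes only by $O(h)$, and essentially only near the threshold. Terms of order $h/n$ never arise, so there is no cancellation to verify.

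The positivity of $\sigma_0^2(p)$ is implicit in the standardization in (5), and it is necessary. If $\sigma_0^2(p)=0$, then $\sigma_0^2(p;n)$ is exponentially small. By (2) and (6), $h^{-2}(\hat\mu_{p,h}-\mu_p)$ then tends in probability to a negative constant, so (5) cannot hold.

---
¹ Our copy of Chen's paper is partly illegible, so its conditions and constants are quoted partly from memory. Every constant in our statements is derived below. The factor $p^{-1}$ in $\sigma_0^2(p;n)$ is the one required by Chen's normalization $\sqrt{np}$.

## APPENDIX: PROOFS

We use two classical results on α-mixing sequences.

*Covariance inequality* (Davydov, 1968). If $U$ is $\sigma(Y_t:t\le i)$-measurable, $V$ is $\sigma(Y_t:t\ge i+k)$-measurable and $2<q\le\infty$, then
$$
|\operatorname{Cov}(U,V)|\le12\,\alpha(k)^{1-2/q}\|U\|_q\|V\|_q. \tag{A.1}
$$
Summing over lags gives, under (i) and with $C$ independent of the function $g$,
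$$
\operatorname{Var}\Big\{n^{-1}\sum_{t=1}^ng(Y_t)\Big\}\le Cn^{-1}\|g(Y_1)\|_r^2. \tag{A.2}
$$

*Central limit theorem* (Ibragimov, 1962). Let $\{X_t\}$ be strictly stationary and centered, with $E|X_1|^r<\infty$ and $\sum_k\alpha(k)^{1-2/r}<\infty$ for some $r>2$. If $\sigma^2=EX_1^2+2\sum_{k\ge1}EX_1X_{k+1}>0$, then $n^{-1/2}\sum_{t=1}^nX_t\xrightarrow{d}N(0,\sigma^2)$.

Write $\nu=\nu_p$ and
$$
S_n(z)=n^{-1}\sum_{t=1}^nI(Y_t>z),\qquad \Delta=\sup_z|S_n(z)-S(z)|,\qquad A_n=n^{-1}\sum_{t=1}^n|Y_t|.
$$
By (ii), we can fix $c,\eta>0$ such that $f$ is Lipschitz and at least $c$ on $[\nu-2\eta,\nu+2\eta]$. Let $B=[\nu-\eta,\nu+\eta]$.

The first lemma is a crude consequence of standard moment bounds such as those of Yokoyama (1980). We include the usual counting proof.

**Lemma 1.** *Under (i), $\|\Delta\|_q=O(n^{-1/2+\kappa})$ for every $q\in[1,\infty)$ and $\kappa>0$.*

*Proof.* Fix $z$ and an integer $m\ge1$. Put $X_t=I(Y_t>z)-S(z)$ and $\ell=\lceil\log^2n\rceil$, and expand $E(\sum_tX_t)^{2m}$ over $2m$-tuples of indices.

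Suppose one entry $t$ of a tuple is farther than $\ell$ from all the other entries. Let $U$ and $V$ be the products of the earlier and of the later factors. The corresponding term is
$$
E(UX_tV)=\operatorname{Cov}(U,X_tV)+E(U)\operatorname{Cov}(X_t,V),
$$
whose absolute value is at most $24\alpha(\ell)=O(n^{-m})$ by (A.1).

In any other tuple, cutting the sorted entries at gaps longer than $\ell$ leaves at most $m$ groups, each of diameter at most $2m\ell$. There are at most $Cn^m\ell^{2m}$ such tuples, and each contributes at most one. Thus, uniformly in $z$,
$$
E|S_n(z)-S(z)|^{2m}\le Cn^{-m}\ell^{2m}.
$$

Choose $z_j$ with $S(z_j)=j/n$ for $0<j<n$. By monotonicity, $\Delta\le n^{-1}+\max_j|S_n(z_j)-S(z_j)|$. Hence $\|\Delta\|_{2m}\le n^{-1}+C\ell\,n^{1/(2m)-1/2}$, and it suffices to take $m$ large. ∎

**Proof of Theorem 1.** This is the product bound of Wei and Zitikis (2023). The function $Q_0(z)=pz+n^{-1}\sum_t(Y_t-z)_+$ is Lipschitz, with derivative $p-S_n$ almost everywhere, and $Q_0(\nu)=p\mu_p+L_n$. Since $S_n(\hat\nu_p)\le p\le S_n(\hat\nu_p-)$, we have $|S(\hat\nu_p)-p|\le\Delta$.

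Take $\eta$ so small that there are almost surely no ties in $B$. Work on the event $\Delta<c\eta$, whose probability tends to one. There $|\hat\nu_p-\nu|\le\Delta/c$, and $|p-S_n|\le2\Delta$ between $\nu$ and $\hat\nu_p$. So
$$
|Q_0(\hat\nu_p)-Q_0(\nu)|\le2\Delta^2/c.
$$
Exactly $\lceil np\rceil$ observations are at least $\hat\nu_p$, whence
$$
\hat\mu_p-\frac{Q_0(\hat\nu_p)}p=\Big(\frac1{\lceil np\rceil}-\frac1{np}\Big)\sum_{t=1}^n(Y_t-\hat\nu_p)_+=O_p(n^{-1}).
$$
Lemma 1 now gives the expansion. The central limit theorem for $Z_t-EZ_t$ gives the normal limit. ∎

The next lemma is the key step. It holds for every sample.

**Lemma 2.** *Under (ii) and (iii), for every $n$ and every $h>0$,*
$$
|Q(\hat\nu_{p,h})-Q(\nu)|\le C(1+A_n)(\Delta+h^2)^2 .
$$

*Proof.* Let $J$ be an even function, possibly taking negative values, with $\int J=1$ and $\int(1+u^2)|J(u)|\,du<\infty$. Put
$$
S^J(z)=n^{-1}\sum_{t=1}^n\int_{(z-Y_t)/h}^\infty J(u)\,du=\int S_n(z-hu)J(u)\,du .
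$$
For $z\in B$ and all real $v$,
$$
|S(z-v)-S(z)-vf(z)|\le Cv^2.
$$
This follows from the Lipschitz condition when $|v|\le\eta$, and from the boundedness of $S$, and of $f$ on $B$, when $|v|>\eta$. Replacing $S_n$ by $S$ in $S^J$ costs at most $\Delta\int|J|$. Since $\int uJ(u)\,du=0$, we get
$$
|S^J(z)-S(z)|\le C_J(\Delta+h^2),\qquad z\in B. \tag{A.3}
$$

We apply (A.3) to two kernels. The first is $K$, for which $S^K=S_h$. The second is
$$
K^*(u)=K(u)+\{uK(u)\}'=2K(u)+uK'(u).
$$
By (iii), $uK(u)$ and its derivative are integrable, so $uK(u)\to0$ as $|u|\to\infty$. Thus $K^*$ meets the requirements on $J$, and $\int_u^\infty K^*=G(u)-uK(u)$. Differentiating $Q$, with $u_t=(z-Y_t)/h$, gives
$$
Q'(z)=p-n^{-1}\sum_{t=1}^n\{G(u_t)-u_tK(u_t)\}=p-S^{K^*}(z).
$$
Hence, with $\varepsilon=\max(C_K,C_{K^*})(\Delta+h^2)$,
$$
|S_h-S|\le\varepsilon\quad\text{and}\quad|Q'|\le|S-p|+\varepsilon\qquad\text{on }B. \tag{A.4}
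$$

Suppose that $\varepsilon<c\eta$. Then $S_h(\nu-\eta)>p>S_h(\nu+\eta)$, so $\hat\nu_{p,h}\in B$ and
$$
c\,|\hat\nu_{p,h}-\nu|\le|S(\hat\nu_{p,h})-p|\le\varepsilon .
$$
Between $\nu$ and $\hat\nu_{p,h}$, monotonicity gives $|S-p|\le\varepsilon$, and so $|Q'|\le2\varepsilon$ by (A.4). Therefore $|Q(\hat\nu_{p,h})-Q(\nu)|\le2\varepsilon^2/c$.

Suppose instead that $\varepsilon\ge c\eta$. We always have $|Q(\hat\nu_{p,h})|\le A_n$ by (1), and $|Q(\nu)|\le A_n+2|\nu|$. The difference is thus at most $2(A_n+|\nu|)\{\varepsilon/(c\eta)\}^2$. ∎

**Proof of Theorem 2.** Let $\psi(u)=|u|G(|u|)$. The symmetry of $K$ gives $xG(-x/h)=x_+-h\psi(x/h)$. Using this in $Q(\nu)$, we obtain from (1) the identity
$$
p(\hat\mu_{p,h}-\mu_p)=L_n-D_n+R_n, \tag{A.5}
$$
where
$$
D_n=\frac hn\sum_{t=1}^n\psi\Big(\frac{Y_t-\nu}h\Big),\qquad R_n=Q(\hat\nu_{p,h})-Q(\nu).
$$

*The remainder $R_n$.* Let $1/r+1/s=1/2$. Since $\|A_n\|_r\le\|Y_1\|_r$, Hölder's inequality and the two lemmas give, for every $\kappa>0$,
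$$
\|R_n\|_2\le C\|1+A_n\|_r\,(\|\Delta\|_{2s}+h^2)^2=O(n^{-1+\kappa}+h^4).
$$
Taking $\kappa=1/2-1/(2+\beta)$ and using (iv), we get
$$
\|R_n\|_2=o(hn^{-1/2}). \tag{A.6}
$$

*The smoothing term $D_n$.* For $u>0$ we have $u^2G(u)\le\int_u^\infty v^2K(v)\,dv$. So $\psi$ is bounded and $|u|\psi(u)\to0$ as $|u|\to\infty$. Since $Y_1\ne\nu$ almost surely, (A.2) and bounded convergence give
$$
\operatorname{Var}(D_n)\le Ch^2n^{-1}\big\|\psi\{(Y_1-\nu)/h\}\big\|_r^2=o(h^2/n). \tag{A.7}
$$
Next, $h^{-2}ED_n=h^{-1}E\psi\{(Y_1-\nu)/h\}$. The event $Y_1\notin B$ contributes at most $\eta^{-1}\sup_{|u|>\eta/h}|u|\psi(u)=o(1)$ to this quantity. Fubini's theorem gives $\int\psi=2\int_0^\infty uG(u)\,du=\sigma_K^2/2$. By dominated convergence,
$$
h^{-2}ED_n=\int_{|u|\le\eta/h}\psi(u)f(\nu+hu)\,du+o(1)\longrightarrow\tfrac12\sigma_K^2f(\nu). \tag{A.8}
$$

*Conclusion.* Equations (A.5)–(A.8) prove (6), with $b_h=-ED_n/p$ and $e_n=(R_n-D_n+ED_n)/p$.

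Condition (iv) implies $n^{-1/2}=o(h)$. Thus $Ee_n=o(h^2)$, and taking expectations in (6) gives (3).

By (2), $\|L_n\|_2=O(n^{-1/2})$. The Cauchy–Schwarz inequality therefore yields
$$
|\operatorname{Var}(\hat\mu_{p,h})-\operatorname{Var}(L_n/p)|\le2\|L_n/p\|_2\|e_n\|_2+\|e_n\|_2^2=o(h/n).
$$
Together with (2) and $n^{-2}=o(h/n)$, this gives (4).

Finally, $\sqrt n\,(b_h+e_n)\to0$ in $L^2$ because $nh^4\to0$. The central limit theorem for $Z_t-EZ_t$ and Slutsky's lemma give (5). ∎

## REFERENCES

Chen, S. X. (2008). Nonparametric estimation of expected shortfall. *Journal of Financial Econometrics* 6, 87–107.

Chen, S. X. and Tang, C. Y. (2005). Nonparametric inference of value-at-risk for dependent financial returns. *Journal of Financial Econometrics* 3, 227–255.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13, 691–696.

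Dentcheva, D. and Lin, Y. (2021). Bias reduction in sample-based optimization. arXiv:2103.07553.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business and Economic Statistics* 39, 338–357.

Gribkova, N., Wang, M. and Zitikis, R. (2025). Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.

Horowitz, J. L. (1998). Bootstrap methods for median regression models. *Econometrica* 66, 1327–1351.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349–382.

Kaplan, D. M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* 33, 105–157.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2(3), 21–41.

Scaillet, O. (2004). Nonparametric estimation and sensitivity analysis of expected shortfall. *Mathematical Finance* 14, 115–129.

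Wei, Y. and Zitikis, R. (2023). Assessing the difference between integrated quantiles and integrated cumulative distribution functions. arXiv:2210.16880.

Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 52, 45–57.

Zwingmann, T. and Holzmann, H. (2016). Asymptotics for the expected shortfall. arXiv:1611.07222.
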